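# EVALUATING ALL 2^d HARNESS CONFIGURATIONS FROM d·polylog(d) OF THEM, UNDER A SHARP GROWTH CONDITION ON INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HOP (Anonymous, 2026) extrapolates from $d+1$ tested harness configurations to all $2^d$. To do so, it needs a known link, additive component effects, and a learnable model of task contexts. We show that, at any fixed accuracy, a near-linear design needs none of these. Suppose that outcomes lie in $[0,1]$ and that, at every configuration, the $j$-way interactions have total magnitude at most $\lambda_j^j$, where $1\le\lambda_1\le\lambda_2\le\cdots$ are known and do not depend on $d$. If $\sum_j 1/(j\lambda_j)=\infty$, then one randomized design of $d\cdot\mathrm{polylog}(d)$ configurations, drawn in advance, estimates all $2^d$ means simultaneously. The interactions may be dense, of either sign, and of every order. If the series converges, then at some fixed accuracy every procedure needs $e^{\Omega(d)}$ configurations. Deterministic procedures, even adaptive ones, need $d^{\Omega(\log(1/\varepsilon))}$ configurations at small fixed accuracy $\varepsilon$. Our design uses polynomially many noisy runs. It uses near-linearly many if runs can be replayed exactly and each replayed response obeys the interaction bounds. The polylogarithmic factor depends on the accuracy and is very large.

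## 1 INTRODUCTION

An agent harness with $d$ optional components has $2^d$ configurations, and few of them can be built and tested. HOP (Anonymous, 2026) shows that $d+1$ can suffice. Its Proposition A.1 assumes that the mean outcome on a task $s$ is a known function of an index $\theta_0(s)+\theta(s)^\top x$. Its estimation theory further assumes that $\theta(\cdot)$ can be learned from task contexts at rate $o(n^{-1/4})$.

Both assumptions are demanding. A validator may help only when a particular retriever is present, and a task description may say little about which components the task needs. Relaxing either assumption appears to forfeit the linear count. Interactions of order $k$ introduce about $d^k$ coefficients, and averaging a nonlinear link over unpredictable tasks creates interactions of every order. We therefore ask: *which restrictions on interactions allow a near-linear number of configurations to reveal all the others?*

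We answer this for classes defined by the total magnitude of interactions at each order. The number of coefficients turns out not to matter, because a suitable random design can sample interactions according to their size without learning most of them. Our contributions are as follows.

- *Near-linear designs without additivity.* If $\sum_j1/(j\lambda_j)=\infty$, then $d\cdot\mathrm{polylog}(d)$ prespecified random configurations give any fixed uniform accuracy, and hence support constrained selection (Theorem 3.3, Corollary 3.4). No link, sparsity assumption or context model is used. The result covers HOP's sigmoid and exponential models when $\|\theta(s)\|_1$ is bounded, with arbitrary dependence on $s$.
- *An exact boundary.* If the series converges, exponentially many configurations are needed at some fixed accuracy (Theorem 3.5). Thus every such class is either near-linear at all fixed accuracies or exponential at all small ones.
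- *Limits on improvement.* At small fixed accuracy, the factor $d$ is necessary, and so is randomization. With noisy outcomes, the exponent of $d$ in the number of runs must grow as the accuracy improves (Theorem 3.6).

These results concern growth in $d$. They give no practical advantage at the value $d=5$ used in HOP's experiments, and we report no experiments.

## 2 Related Work

**Harness optimization and factorial experiments.** HOP builds on Ye et al. (2025), who also obtain linear-size designs from a prescribed link. Classical orthogonal arrays that resolve all interactions up to order $k$ have $\Omega(d^k)$ rows (Rao, 1947). Shyamal et al. (2025) optimize random product designs for bounded-order models. Smaller designs are available under sparsity (Stobbe & Krause, 2012; Agarwal et al., 2023; Kang et al., 2024). A bounded coefficient sum suffices for learning in mean square (Kushilevitz & Mansour, 1993), but mean-square accuracy does not control the error at the optimum.

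**Cut queries and sketching.** The closest uniform guarantees we know concern graphs. Cut sparsifiers can be built from $\tilde O(d)$ adaptive value queries (Rubinstein et al., 2018; Plevrakis et al., 2024), and Kenneth-Mordoch & Krauthgamer (2025) trade queries against rounds. Those results give multiplicative error for nonnegative pairwise weights. We give additive error for signed interactions of every order, in one round.

Our sketch uses established ideas: geometric subsampling (Indyk & Woodruff, 2005), $\ell_1$ and precision sampling (Monemizadeh & Woodruff, 2010; Andoni et al., 2011), bit tests (Cormode & Muthukrishnan, 2005), and color coding (Alon et al., 1995). Technically closest are Braverman & Ostrovsky (2010) and Li et al. (2021), who estimate a tensor's $\ell_1$ norm by composing sketches one mode at a time; see also Swartworth & Woodruff (2024). We follow that composition strategy. What we add is a globally Lipschitz decoder for signed evaluations, which tolerates both noise and contamination from higher orders.

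**Extrapolation of smooth functions.** Continuing a Taylor expansion along a ray is the idea behind Barvinok's (2016) interpolation method. Vybíral (2014) uses Taylor coefficients to approximate related classes of smooth functions at quasi-polynomial cost. Our series condition is the classical Denjoy–Carleman condition (Hörmander, 1983). Koehler & Wu (2025) develop quantitative versions of it.

## 3 Method and Theory

### 3.1 Problem Setting

Let $d\ge2$, and suppose every configuration $x\in\{0,1\}^d$ can be executed. A run draws a task and returns an outcome in $[0,1]$ with mean $\mu(x)$. Given candidates $\mathcal X\subseteq\{0,1\}^d$ and metrics $\mu_0,\dots,\mu_q$, the goal is
$$\max_{x\in\mathcal X}\ \mu_0(x)\quad\text{subject to}\quad \mu_\nu(x)\le\tau_\nu,\qquad \nu=1,\dots,q.\tag{1}$$

Identify a function $f$ on $\{0,1\}^d$ with its multilinear extension. For $J\subseteq[d]$, the mixed derivative $\partial_Jf(z)$ is the usual factorial contrast among the components in $J$, with the other components held at $z$. Define
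$$I_j(f)=\max_{z\in\{0,1\}^d}\sum_{|J|=j}|\partial_Jf(z)|.$$
The sum is convex in each coordinate of $z$, so its maximum over $[0,1]^d$ is the same. A *profile* is a sequence $1\le\lambda_1\le\lambda_2\le\cdots$, and it defines the convex class
$$\mathcal F_d(\lambda)=\{f:\{0,1\}^d\to[0,1]\ :\ I_j(f)\le\lambda_j^j\text{ for all }j\ge1\}.$$

**Example 3.1 (Constant profiles).** *Let $B,k\ge1$. The following means belong to $\mathcal F_d(\lambda)$; see Appendix A.1.*

*(a) A multilinear polynomial of degree at most $k$ whose nonconstant coefficients have absolute sum at most $B$. Here $\lambda_j=kB$.*

*(b) The mean of any agent that, given its task and random seed, adaptively consults at most $k$ configuration bits. Here $\lambda_j=2k$.*

*(c) Any average over tasks $s$ of $[0,1]$-valued responses $G_s(\theta_0(s)+\theta(s)^\top x)$, where $\|\theta(s)\|_1\le B$ and $|G_s^{(j)}|\le j!$ on the interval spanned by the index. Here $\lambda_j=B$. The link may be unknown and may vary with the task. The sigmoid and exponential links qualify.*

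### 3.2 Challenges

1. *Dense, signed interactions.* Order $j$ may contain about $d^j$ coefficients of size $d^{-j}$. They can nearly cancel at typical configurations and reinforce one another at the best one.
2. *Restricted measurements.* We can switch groups of components on, but we cannot measure arbitrary linear combinations of coefficients cheaply. A contrast between groups also contains interactions of higher orders.
3. *No decay across orders.* The bound $\lambda_j^j$ may grow faster than exponentially, so high orders cannot simply be dropped.

### 3.3 A Multiscale Design for Harness Optimization

**Representation.** Write the order-$j$ part of $f$ at the reference configuration as
$$f^{[j]}(x)=\sum_{|J|=j}\partial_Jf(0)\prod_{i\in J}x_i.$$
Suppose $\sum_j1/(j\lambda_j)=\infty$. Lemma A.1 then supplies an order $k\ge1$ and weights $|\xi_j|\le2^{j+1}$, depending only on $(\lambda,\varepsilon)$, such that
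$$\Big|\mu(x)-\sum_{j=0}^k\xi_j\mu^{[j]}(x)\Big|\le\varepsilon/2\qquad\text{for all }\mu\in\mathcal F_d(\lambda)\text{ and all }x.\tag{2}$$

**Evaluation.** We first define a *sketch* with parameter $\delta\in(0,1/2]$. Let $\ell$ be the least positive integer with $2^\ell\ge\ell^3d/\delta^2$, and put $b=\lceil\ell^7/\delta^4\rceil$. Let $\kappa_0(i)=1$, and let $\kappa_1(i),\dots,\kappa_\ell(i)$ be the binary digits of $i$.

The sketch has two independent halves, called *main* and *pilot*. In each half, for every level $t\in\{0,\dots,\ell\}$ and repetition $a\in[b]$, draw a fresh set $A$ that contains each component independently with probability $p_t=2^{-t}$. This set generates the $\ell+1$ *rows*
$$\{i\in A:\kappa_\beta(i)=1\},\qquad\beta=0,\dots,\ell,$$
each with *rate* $p_t$. In total there are $m=2b(\ell+1)^2$ rows.

For a sufficiently large absolute constant $C_0$ and failure probability $\alpha$, set
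$$\Gamma=\frac{C_0k\lambda_{k+1}\log d}{\varepsilon},\qquad \gamma=\Gamma^{-k},\qquad\delta=\Gamma^{-9k},$$
$$Q=(\Gamma/\delta)^k,\qquad n=\Big\lceil\frac{2Q^2}{\gamma^2}\log\frac{2(k+1)|\mathcal X|}{\alpha}\Big\rceil.$$
Let $\tilde f(z)$ denote a measurement of configuration $z$, and let $\mathrm{clip}_Q$ denote projection onto $[-Q,Q]$.

---

**Algorithm 1** Multiscale Harness Evaluation

1. For each order $j=1,\dots,k$, carry out $n$ independent *blocks*, each consisting of steps 2–4.
2. Independently give each component color $c\in[j]$ with probability $\delta$ for each $c$, and otherwise no color. Call the color classes $U_1,\dots,U_j$. Draw $j$ independent sketches.
3. For each choice of one row per sketch, with sets $A_c$ and rates $\rho_c$, put $B_c=A_c\cap U_c$ and record
$$\frac{1}{j!\,\delta^j\rho_1\cdots\rho_j}\sum_{T\subseteq[j]}(-1)^{j-|T|}\tilde f\big(\mathbf 1_{\bigcup_{c\in T}B_c}\big).\tag{3}$$
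4. Collect these numbers in $y\in\mathbb R^{m^j}$. The block's statistic is $Z(x)=\mathrm{clip}_Q(\Phi_{j,x}(y))$, where $\Phi_{j,x}$ is the decoder of Lemma A.3.
5. For $j=0$, use $n$ blocks, each with statistic $Z(x)=\tilde f(0)$.
6. **Return** $\hat\mu(x)=\sum_{j=0}^k\xi_j\bar Z_j(x)$, where $\bar Z_j$ averages the blocks of order $j$.

---

All configurations are drawn before any outcome is seen. The design depends on $\mathcal X$ only through its size.

**Optimization.** Record all metrics on the same design. Choose $\hat x\in\mathcal X$ to maximize $\hat\mu_0$ subject to $\hat\mu_\nu\le\tau_\nu-\varepsilon$ for $\nu=1,\dots,q$.

### 3.4 Theoretical Performance Guarantees

**Assumption 3.2.**

*(A1) **Interactions.** $\mu\in\mathcal F_d(\lambda)$ for a known profile with $\sum_j1/(j\lambda_j)=\infty$.*

*(A2) **Measurements.** One of the following holds.*

- *Exact: $\tilde f(z)=\mu(z)$.*
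- *Noisy: $\tilde f(z)$ averages $n_0=\lceil\Gamma^{10k}(2^{\ell+1}/\delta)^{2k}\rceil$ independent runs, each on a fresh task.*
- *Replay: the task and seed $\omega$ determine the outcome $f_\omega(z)$, and $f_\omega\in\mathcal F_d(\lambda)$ almost surely. Each block draws a fresh $\omega$ and measures $\tilde f(z)=f_\omega(z)$ with one run.*

**Theorem 3.3 (Near-Linear Harness Evaluation).** *Let Assumption 3.2 hold, and let $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2]$. Algorithm 1 makes*
$$M\le\Gamma^{O(k^2)}\log(|\mathcal X|/\alpha)$$
*measurements and satisfies*
$$\Pr\Big(\max_{x\in\mathcal X}|\hat\mu(x)-\mu(x)|\le\varepsilon\Big)\ge1-\alpha.$$
*It uses $M$ runs under replay and $Md^{2k}\Gamma^{O(k^2)}$ runs under noise. The order $k$ does not depend on $d$. For bounded profiles one can take $k=O_\lambda(\log(2/\varepsilon))$.*

For fixed $(\lambda,\varepsilon,\alpha)$, the whole cube therefore needs $d\cdot\mathrm{polylog}(d)$ configurations. Any one target, unknown when the design is drawn and independent of it, needs $\mathrm{polylog}(d)$. If $\mu$ is known to have degree at most $k$, one may use that $k$ with all $\xi_j=1$.

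**Corollary 3.4 (Constrained Selection).** *Suppose Assumption 3.2 holds for every metric, and replace $\alpha$ by $\alpha/(q+1)$ in the design. Let $\mathcal X_{2\varepsilon}$ be the set of candidates meeting every constraint in (1) with slack $2\varepsilon$, and assume it is nonempty. With probability at least $1-\alpha$, $\hat x$ exists, is feasible for (1), and satisfies $\mu_0(\hat x)\ge\max_{\mathcal X_{2\varepsilon}}\mu_0-2\varepsilon$.*

For the lower bounds, an *$\varepsilon$-selector* is a possibly adaptive and randomized procedure that, for every $\mu\in\mathcal F_d(\lambda)$, returns $\hat x$ with $\mu(\hat x)\ge\max_{\{0,1\}^d}\mu-\varepsilon$ with probability at least $2/3$. Uniform evaluation to accuracy $\varepsilon/2$ yields such a selector, so the bounds apply to evaluation too.

**Theorem 3.5 (Necessity of the Growth Condition).** *If $\sum_j1/(j\lambda_j)<\infty$, there is $\varepsilon_0(\lambda)>0$ such that every $\varepsilon_0$-selector needs at least $\frac23e^{d/8}-1$ configurations, even with exact measurements.*

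For example, $\lambda_j=\log(j+2)$ permits near-linear designs. The profile $\lambda_j=\log^{1.01}(j+2)$ forces exponential ones.

**Theorem 3.6 (Limits on Improvement).** *Fix any profile and any integer $k\ge1$. For all sufficiently large $d$:*

*(a) If $\varepsilon\le1/10$, every $\varepsilon$-selector needs at least $d/100-1$ configurations, even with exact measurements.*

*(b) If $\varepsilon<3^{-k}/2$, every deterministic $\varepsilon$-selector with exact measurements needs at least $\frac12\binom dk-1$ configurations.*

*(c) If $\varepsilon<3^{-k}/2$, every $\varepsilon$-selector that observes only independent Bernoulli outcomes needs $\Omega_k(d^k)$ runs.*

**Remark 3.7 (Scope).** *Under noise, the saving is in distinct configurations, and we do not claim an optimal number of runs. Given the weights $\xi_j$, each value $\hat\mu(x)$ takes time polynomial in $d$ and $M$. Maximizing it may require enumeration. HOP's identification result is exact and needs no bound on $\|\theta(s)\|_1$, so it is not a special case of ours.*

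## 4 Conclusion

At fixed accuracy, the near-linear configuration count that motivates HOP survives the removal of additivity, the known link and the context model. For the classes $\mathcal F_d(\lambda)$, it holds at every fixed accuracy exactly when $\sum_j1/(j\lambda_j)$ diverges, and it requires a randomized design. Practical constants and the optimal trade-off between configurations and noisy runs remain open.

## A Supplementary Materials for Section 3

Unsubscripted $O(\cdot)$ hides absolute constants.

### A.1 Verification of Example 3.1

Since $I_j$ is convex, it suffices to treat a single task and seed.

(a) A monomial of degree at most $k$ has $I_j\le\binom kj$. Hence $I_j(f)\le B\binom kj\le(kB)^j$.

(b) If bit $i$ is consulted first, then $f=(1-x_i)f_0+x_if_1$, where $f_0$ and $f_1$ consult at most $k-1$ other bits. Separate the sets $J$ according to whether they contain $i$. The worst-case value $I_{j,k}$ then satisfies $I_{j,k}\le I_{j,k-1}+2I_{j-1,k-1}$. Also $I_{0,k}\le1$, and $I_{j,0}=0$ for $j\ge1$. Thus $I_{j,k}\le2^j\binom kj\le(2k)^j$.

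(c) The contrast $\partial_Jf(z)$ is an iterated difference of $G_s$ with steps $\theta_i$, $i\in J$. Its magnitude is at most $j!\prod_{i\in J}|\theta_i|$, and these bounds sum to at most $B^j$. The sigmoid has modulus at most one on $|\mathrm{Im}\,u|\le\pi/2$, so Cauchy's estimate gives the derivative bound. For the exponential link, every derivative equals $e^u\le1$. □

### A.2 Extrapolation Across Orders

We use the Denjoy–Carleman theorem (Hörmander, 1983, Theorem 1.3.8) in the following form. Suppose $M_j^{1/j}$ is nondecreasing and $\sum_jM_j^{-1/j}=\infty$. If a smooth function on $[0,1]$ satisfies $|\varphi^{(j)}|\le M_j$ for $j\ge1$ and vanishes to infinite order at a point, then it is identically zero.

**Lemma A.1.** *If $\sum_j1/(j\lambda_j)=\infty$, there are $k\ge1$ and $|\xi_j|\le2^{j+1}$, depending only on $(\lambda,\varepsilon)$, for which (2) holds. For bounded profiles, $k=O_\lambda(\log(2/\varepsilon))$ suffices.*

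*Proof.* Let $\mathcal C$ consist of the smooth functions on $[0,1]$ with $|\varphi|\le1$ and $|\varphi^{(j)}|\le j!\lambda_j^j$ for $j\ge1$. This set is convex and symmetric, and it is compact in $C^\infty[0,1]$ by Arzelà–Ascoli. Write $c_j(\varphi)=\varphi^{(j)}(0)/j!$ and
$$E_k=\{\varphi\in\mathcal C:\ c_0(\varphi)=\dots=c_k(\varphi)=0,\ |\varphi(1)|\ge\varepsilon/2\}.$$
These sets are closed and nested. The sequence $(j!)^{1/j}\lambda_j$ is nondecreasing and at most $j\lambda_j$, so Denjoy–Carleman makes their intersection empty. Hence $E_k$ is empty for some $k\ge1$.

The image of $\mathcal C$ under $\varphi\mapsto(c_0,\dots,c_k,\varphi(1))$ is compact, convex and symmetric, and it omits $(0,\dots,0,\varepsilon/2)$. Choose a linear functional that is strictly larger at this point than anywhere on the image. The image contains the origin, so the functional's last coefficient is positive. Normalizing that coefficient and using symmetry gives weights with
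$$\Big|\varphi(1)-\sum_{j\le k}\xi_jc_j(\varphi)\Big|\le\varepsilon/2\qquad\text{for all }\varphi\in\mathcal C.$$
Taking $\varphi(t)=2^{-j}t^j\in\mathcal C$ shows that $|\xi_j|\le2^{j+1}$.

Now let $\varphi(t)=\mu(tx)$. Then $\varphi^{(j)}(t)/j!=\sum_{|J|=j}\partial_J\mu(tx)\prod_{i\in J}x_i$. So $\varphi\in\mathcal C$ and $c_j(\varphi)=\mu^{[j]}(x)$, which proves (2).

If all $\lambda_j\le B$, each $\varphi\in\mathcal C$ extends holomorphically, with modulus at most 2, to the complex $1/(2B)$-neighborhood of $[0,1]$. Let $\psi$ map this domain conformally onto the unit disc with $\psi(0)=0$. When $c_0=\dots=c_k=0$, Schwarz's lemma gives $|\varphi(1)|\le2|\psi(1)|^{k+1}$. Since $|\psi(1)|<1$, the bound on $k$ follows. □

### A.3 A Lipschitz Decoder

Let $\mathcal V$ be a finite-dimensional normed space. A sketch defines a linear map $L:\mathcal V^d\to\mathcal V^m$, in which a row with set $A$ and rate $\rho$ returns $\rho^{-1}\sum_{i\in A}w_i$. Give $\mathcal V^m$ the norm equal to the average of the row norms. Then
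$$\mathbb E\|Lw\|\le W:=\sum_i\|w_i\|.\tag{4}$$

**Lemma A.2 (One Mode).** *There is $1\le\Lambda=O(\ell^3)$ with the following property. For any 1-Lipschitz functions $g_i:\mathcal V\to\mathbb R$ with $g_i(0)=0$, there is a deterministic $\Lambda$-Lipschitz map $\Phi:\mathcal V^m\to\mathbb R$ with $\Phi(0)=0$ such that, for every fixed $w$,*
$$\mathbb E\Big|\Phi(Lw)-\sum_ig_i(w_i)\Big|=O(\delta W).$$

*Proof.* Write $g^*=\sum_ig_i(w_i)$, so that $|g^*|\le W$. Let $\chi(s)=(1-|s|)_+$. Its integer translates sum to one.

**Step 1: Decode one random set.** For $u=(u_0,\dots,u_\ell)\in\mathcal V^{\ell+1}$, put $|u|=\max_\beta\|u_\beta\|$. For $u_0\ne0$ and $r>0$, define
$$e_i(u)=\max_\beta\|u_\beta-\kappa_\beta(i)u_0\|,\qquad\pi_i(u)=\frac{(\|u_0\|-2e_i(u))_+}{\|u_0\|},$$
$$D_r(u)=\chi\Big(\log_2\frac{\|u_0\|}r\Big)\sum_i\pi_i(u)g_i(u_0).$$
Set $D_r(u)=0$ when $u_0=0$.

Distinct indices differ in some binary digit, so $e_i+e_{i'}\ge\|u_0\|$. Hence at most one $\pi_i$ is positive. It follows that $|D_r(u)|\le\min(\|u_0\|,2r)$. Also, $D_r(u)=0$ whenever $\|u_0\|\le r/2$.

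We claim that $D_r$ is 18-Lipschitz. Let $\Delta=|u-u'|$ with $\|u_0'\|\le\|u_0\|$. If $u_0'=0$, then $|D_r(u)|\le\Delta$. Otherwise, the factor $\chi$ changes by at most $2\Delta/\|u_0'\|$. The numerator of $\pi_i$ is 5-Lipschitz and at most its denominator, so $\pi_i$ changes by at most $6\Delta/\|u_0'\|$. Since $|g_i(u_0')|\le\|u_0'\|$, the $i$th term of $D_r$ changes by at most $9\Delta$. At most two indices contribute at $u$ or $u'$, which proves the claim.

**Step 2: Bound collisions.** Let $u^i=(\kappa_\beta(i)w_i)_\beta$. Then $|u^i|=\|w_i\|$, and $D_r(u^i)=\chi(\log_2(\|w_i\|/r))\,g_i(w_i)$ when $w_i\neq0$. For every set $A$,
$$\Big|D_r\Big(\sum_{i\in A}u^i\Big)-\sum_{i\in A}D_r(u^i)\Big|\le\frac{72}r\sum_{i,i'\in A,\ i\ne i'}\|w_i\|\|w_{i'}\|.\tag{5}$$
To see this, let $\sigma$ and $\sigma_*$ be the sum and the maximum of $\|w_i\|$ over $A$. If $\sigma\le r/2$, the left side vanishes. Otherwise, compare both terms on the left with the contribution of the largest element. This bounds the left side by $36(\sigma-\sigma_*)$. The sum on the right is at least $\sigma(\sigma-\sigma_*)\ge r(\sigma-\sigma_*)/2$.

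**Step 3: Estimate at a given scale.** Let $y_{t,a}^{\rm main}\in\mathcal V^{\ell+1}$ collect the rows generated by one set. Define
$$\Phi^R(y)=\frac1b\sum_{t,a}p_t^{-1}D_{p_tR}\big(p_ty^{\rm main}_{t,a}\big).$$
This map is $O(\ell^2)$-Lipschitz, because $m/b=2(\ell+1)^2$.

Suppose $R\ge W$. The error of $\Phi^R(Lw)$ has three sources.

- By (5), collisions contribute a bias of at most $72W^2/R$ per level.
- Without collisions, the mean gives $g_i(w_i)$ the weight $\sum_{t=0}^\ell\chi(\log_2(\|w_i\|/R)+t)\in[0,1]$. This weight equals one unless $\|w_i\|<R2^{-\ell}$.
- The $(\ell+1)b$ summands are independent and bounded in magnitude by $2R$.

Therefore
$$\mathbb E|\Phi^R(Lw)-g^*|\le\frac{72(\ell+1)W^2}R+dR2^{-\ell}+2R\sqrt{\frac{\ell+1}b}=O\Big(\frac{\ell W^2}R+\frac{\delta^2R}{\ell^3}\Big).\tag{6}$$

**Step 4: Find the scale.** From the pilot rows with $\beta=0$, define
$$N(y)=\frac{16\ell}b\sum_{t,a}\|y^{\rm pilot}_{t,a,0}\|.$$
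This map is $O(\ell^3)$-Lipschitz, and $\mathbb EN(Lw)=O(\ell^2W)$. We claim that $\Pr(N(Lw)<W)=O(\delta)$.

Order the vectors by decreasing norm. Since $\sum_{h\le d}1/h\le\ell$, some $h$ satisfies $h\|w_h\|\ge W/\ell$. Choose a level with $1/(4h)<p_t\le1/(2h)$, which exists because $2^\ell\ge4d$. A set at this level contains none of the first $h$ indices with probability at least $1/2$. It contains exactly one of them with probability at least $1/8$.

Condition on the sum over its other indices. If that sum has norm at least $\|w_h\|/2$, use the first event, and otherwise use the second. In either case, with probability at least $1/8$, the row has norm at least $\|w_h\|/(2p_t)\ge W/\ell$. By Hoeffding's inequality, at least $b/16$ repetitions succeed, except with probability $e^{-b/128}=O(\delta)$. This proves the claim.

**Step 5: Combine.** Write $N=N(y)$ and define
$$\Phi(y)=\sum_{s\in\mathbb Z}\chi\Big(\log_2\frac{\ell N}\delta-s\Big)\,\mathrm{clip}_N\big(\Phi^{2^s}(y)\big),$$
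with $\Phi(y)=0$ if $N=0$. Then $|\Phi|\le N$.

Consider two inputs $y,y'$ with $0<N'\le N$. At most four terms are involved. Each clipped value changes by at most $|\Phi^{2^s}(y)-\Phi^{2^s}(y')|+N-N'$. Each weight changes by at most $2(N-N')/N'$, and the clipped value at $y'$ has magnitude at most $N'$. If instead $N'=0$, use $|\Phi(y)|\le N-N'$. Hence $\Phi$ is $O(\ell^3)$-Lipschitz.

Finally, take $y=Lw$ and condition on the pilot half. If $N<W$, the error is at most $2W$, and this event has probability $O(\delta)$. If $N\ge W$, clipping cannot increase the distance to $g^*$. Every active scale $R=2^s$ then lies between $\ell N/(2\delta)\ge W$ and $2\ell N/\delta$. By (6), the conditional expected error is $O(\delta W+\delta N/\ell^2)$. Its expectation is $O(\delta W)$. □

For an order-$j$ tensor $H$, let $H[x]=\sum H_{i_1\dots i_j}x_{i_1}\cdots x_{i_j}$, and let $\|H\|_1$ be the sum of its absolute entries. Let $\mathbf L=L_1\otimes\dots\otimes L_j$ for independent sketches $L_c$. Give $\mathbb R^{m^j}$ the mean absolute value norm.

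**Lemma A.3 (All Modes).** *For each $j$ and $x\in\{0,1\}^d$, there is a deterministic $\Lambda^j$-Lipschitz map $\Phi_{j,x}$ with $\Phi_{j,x}(0)=0$ such that, for every fixed $H$,*
$$\mathbb E|\Phi_{j,x}(\mathbf LH)-H[x]|=O\big(j\delta\Lambda^{j-1}\|H\|_1\big).$$

*Proof.* Let $\Phi_{0,x}$ be the identity on $\mathbb R$. For $j\ge1$, apply Lemma A.2 with $\mathcal V=\mathbb R^{m^{j-1}}$ and $g_i=x_i\Phi_{j-1,x}/\Lambda^{j-1}$. Set $\Phi_{j,x}=\Lambda^{j-1}\Phi$.

Let $H_i$ be the slices of $H$ along the first mode, and put $w_i=(L_2\otimes\dots\otimes L_j)H_i$. Then $\mathbf LH=L_1w$, and $w$ is independent of $L_1$. Iterating (4) gives $\mathbb E\sum_i\|w_i\|\le\|H\|_1$. By Lemma A.2, the expected distance from $\Phi_{j,x}(\mathbf LH)$ to $\sum_ix_i\Phi_{j-1,x}(w_i)$ is therefore $O(\delta\Lambda^{j-1}\|H\|_1)$. Since $H[x]=\sum_ix_iH_i[x]$, applying the induction hypothesis to each slice completes the proof. □

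### A.4 Proofs of Theorem 3.3 and Corollary 3.4

The parameter choices give $\ell=O(\log(d/\delta))=O(\Gamma\log\Gamma)$. For large $C_0$, it follows that
$$\Lambda\le\Gamma^4,\qquad m=\Gamma^{O(k)},\qquad2^\ell\le2\ell^3d/\delta^2=d\,\Gamma^{O(k)}.$$
A block makes at most $(2m)^k$ measurements. This proves the stated counts of measurements and runs.

For accuracy, fix $x$ and a block of order $j\ge1$. Put $f=f_\omega$ under replay, and $f=\mu$ otherwise.

**Step 1: Identify the target tensor.** For $\mathbf i=(i_1,\dots,i_j)\in U_1\times\dots\times U_j$, let
$$H_{\mathbf i}=\frac{\partial_{\mathbf i}f(0)}{j!\,\delta^j},$$
and set all other entries to zero. A $j$-element set appears at most once in $H$, and it appears with probability $j!\delta^j$. Hence
$$\mathbb EH[x]=\mu^{[j]}(x),\qquad\mathbb E\|H\|_1\le\Gamma^k,\qquad\|H\|_1\le Q.$$
The tensor $H$ is independent of the sketches. So Lemma A.3 gives
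$$\mathbb E|\Phi_{j,x}(\mathbf LH)-H[x]|\le\delta\Gamma^{5k}\le\gamma.\tag{7}$$

**Step 2: Bound contamination from higher orders.** Let $y^\circ$ be the vector (3) computed from $f$ without noise. Fix $f$ and one entry. For $\mathbf t\in[0,1]^j$, put $u(\mathbf t)=\sum_ct_c\mathbf 1_{B_c}$. By the fundamental theorem of calculus, the alternating sum in (3) equals
$$\int_{[0,1]^j}\ \sum_{\mathbf i\in B_1\times\dots\times B_j}\partial_{\mathbf i}f(u(\mathbf t))\,d\mathbf t.$$
Replacing $u(\mathbf t)$ by $0$, and keeping the normalization in (3), gives the corresponding entry of $\mathbf LH$. Moreover, for $u=u(\mathbf t)$,
$$|\partial_{\mathbf i}f(u)-\partial_{\mathbf i}f(0)|\le\int_0^1\sum_{h\in\bigcup_cB_c,\ h\notin\mathbf i}|\partial_h\partial_{\mathbf i}f(su)|\,ds.$$

Fix distinct indices $i_1,\dots,i_j,h$. The event that $i_c\in B_c$ for all $c$ and $h\in\bigcup_cB_c$ has probability at most $j\delta^{j+1}\rho_1\cdots\rho_j$. It depends only on the colors and memberships of these $j+1$ components. By multilinearity, $\partial_h\partial_{\mathbf i}f(su)$ depends only on the other components, so it is independent of the event.

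Summed over all ordered tuples of distinct indices, these derivatives have total magnitude at most $(j+1)!\lambda_{j+1}^{j+1}$. Dividing by $j!\delta^j\rho_1\cdots\rho_j$ and averaging over entries gives
$$\mathbb E\|y^\circ-\mathbf LH\|\le j(j+1)\,\delta\,\lambda_{j+1}^{j+1}.$$
Consequently,
$$\Lambda^j\,\mathbb E\|y^\circ-\mathbf LH\|\le\delta\Gamma^{5k+3}\le\gamma.\tag{8}$$

**Step 3: Bound noise.** Under exact measurement or replay, $y=y^\circ$. Under noise, each measurement has expected absolute error at most $n_0^{-1/2}$. Every rate is at least $2^{-\ell}$, so
$$\Lambda^j\,\mathbb E\|y-y^\circ\|\le\Gamma^{4k}(2^{\ell+1}/\delta)^kn_0^{-1/2}\le\gamma.\tag{9}$$

**Step 4: Average.** The decoder is $\Lambda^j$-Lipschitz, and clipping cannot increase the distance to $H[x]\in[-Q,Q]$. Hence (7)–(9) imply
$$|\mathbb EZ(x)-\mu^{[j]}(x)|\le3\gamma.$$
Blocks of order zero are unbiased. Blocks are independent and $|Z|\le Q$, so Hoeffding's inequality gives
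$$\Pr\big(|\bar Z_j(x)-\mathbb EZ(x)|>\gamma\big)\le2e^{-n\gamma^2/(2Q^2)}\le\frac{\alpha}{(k+1)|\mathcal X|}.$$
Take a union bound over $j$ and $x$, and apply (2). With probability at least $1-\alpha$,
$$\max_{x\in\mathcal X}|\hat\mu(x)-\mu(x)|\le\varepsilon/2+2^{k+2}\cdot4\gamma\le\varepsilon,$$
because $\Gamma\ge64/\varepsilon$. The statements about $k$ come from Lemma A.1. This proves the theorem.

For the corollary, all $q+1$ estimates are uniformly $\varepsilon$-accurate with probability at least $1-\alpha$. On that event, the estimated feasible set contains $\mathcal X_{2\varepsilon}$ and lies inside the true feasible set. For any $x\in\mathcal X_{2\varepsilon}$,
$$\mu_0(\hat x)\ge\hat\mu_0(\hat x)-\varepsilon\ge\hat\mu_0(x)-\varepsilon\ge\mu_0(x)-2\varepsilon.\qquad\square$$

### A.5 Proof of Theorem 3.5

We use the classical construction of a bump function by convolution (Hörmander, 1983, Section 1.3). The widths $h_i=2/(i\lambda_i)$ are summable. Choose $\eta>0$ so that $h_i'=\min(h_i,\eta)$ has sum at most $1/4$. Only finitely many widths change, so $C_\lambda=\prod_ih_i/h_i'$ is finite.

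Let $\zeta_i$ be independent and uniform on $[-h_i'/2,h_i'/2]$, and put
$$\varphi(t)=C_\lambda^{-1}\Pr\Big(\Big|t-\sum_i\zeta_i\Big|\le\tfrac18\Big).$$
Then $\varphi(0)=1/C_\lambda$, and $\varphi(t)=0$ for $|t|>1/4$. Convolution with a uniform density turns differentiation into a difference quotient. So $\varphi$ is smooth and
$$|\varphi^{(j)}|\le C_\lambda^{-1}\prod_{i\le j}\frac2{h_i'}\le j!\,\lambda_j^j.$$

For $v\in\{0,1\}^d$, define $\mu_v(x)=\varphi(\|x-v\|_1/d)$ on $\{0,1\}^d$. Each contrast of order $j$ is an iterated difference of $\varphi$ with steps $\pm1/d$. Thus $I_j(\mu_v)\le\binom djd^{-j}j!\lambda_j^j\le\lambda_j^j$, and $\mu_v\in\mathcal F_d(\lambda)$.

Run a selector with budget $M$ on the zero function, and draw $v$ uniformly and independently. Each query, and the output, lies within distance $d/4$ of $v$ with probability at most $e^{-d/8}$. If none does, the selector behaves identically on $\mu_v$ and has regret $1/C_\lambda$. With $\varepsilon_0=1/(2C_\lambda)$, success therefore requires $(M+1)e^{-d/8}\ge2/3$. □

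### A.6 Proof of Theorem 3.6

Write $z_x=2x-\mathbf 1\in\{\pm1\}^d$.

**Part (a).** Draw $g\sim N(0,I_d)$, and let $\mu(x)=\frac12+g^\top z_x/(2d)$. With probability tending to one, $0.7d\le\|g\|_1\le d$, and then $\mu\in\mathcal F_d(\lambda)$. Extend the selector arbitrarily, within its budget $M$, to all other inputs, and count its output as one more query.

Apply Gram–Schmidt to the successive query vectors. Given the past, the coordinate of $g$ in each new direction is standard normal. So the projection $Pg$ onto their span satisfies $\mathbb E\|Pg\|_2^2\le M+1$.

Suppose $M+1\le d/100$. Since $g^\top z_{\hat x}\le\sqrt d\,\|Pg\|_2$, Markov's inequality gives $\Pr(g^\top z_{\hat x}\ge d/2)\le1/25$. With probability at least $24/25-o(1)$, the instance thus belongs to the class and the regret $(\|g\|_1-g^\top z_{\hat x})/(2d)$ exceeds $1/10$. This is a contradiction.

For the remaining parts, let $g$ be a polynomial in $z_x$ of degree at most $k$ with absolute coefficient sum at most one. Then $|g|\le1$ and $I_j(g)\le2^j\binom kj\le3^k$. Hence
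$$\tfrac12+3^{-k}g\in\mathcal F_d(\lambda).\tag{10}$$

**Part (b).** Put $n_k=\binom dk$ and $\Psi(x)=(\prod_{i\in J}z_{x,i})_{|J|=k}\in\{\pm1\}^{n_k}$. Run the selector on the constant function $1/2$, and let $\mathcal Z$ contain its queries and its output. Suppose $|\mathcal Z|\le n_k/2$.

Let $P$ project onto the orthogonal complement of $\{\Psi(x):x\in\mathcal Z\}$. For uniform $v$, we have $\mathbb E\Psi(v)\Psi(v)^\top=I$. So some $v$ satisfies $\|P\Psi(v)\|_2^2\ge\operatorname{tr}P\ge n_k/2$. Define
$$g(x)=\langle P\Psi(v),\Psi(x)\rangle/n_k.$$
By Cauchy–Schwarz, its absolute coefficient sum is at most one. It vanishes on $\mathcal Z$, and $g(v)\ge1/2$. On instance (10), the selector therefore sees the same answers and has regret at least $3^{-k}/2$, a contradiction.

**Part (c).** Use (10) with $g_v(x)=(z_v^\top z_x/d)^k$ and uniform $v$. For every $x$, the standard moment bound for Rademacher sums gives $\mathbb E_vg_v(x)^2\le(2k/d)^k$. Also, $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+a))\le4a^2$ for $|a|\le1/3$.

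Let $\mathbb P_\circ$ and $\mathbb P_v$ be the transcript laws for $n_{\rm run}$ runs under the constant function $1/2$ and under instance $v$. The chain rule yields
$$\mathbb E_v\mathrm{KL}(\mathbb P_\circ\|\mathbb P_v)\le4n_{\rm run}(2k/d)^k.$$
Success requires $g_v(\hat x)>1/2$. Under $\mathbb P_\circ$, the output is independent of $v$, so this event has probability at most $4(2k/d)^k$. By Pinsker's inequality,
$$\frac23\le4(2k/d)^k+\sqrt{2n_{\rm run}(2k/d)^k}.$$
Thus $n_{\rm run}=\Omega_k(d^k)$. □
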